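# Distributed Model-Based Diffusion: Exponential Advantage over Joint Sampling under Weak Coupling

Claude

*Autonomous unpublished manuscript*

*A sampling-based planner for a robot team can perturb every agent in each rollout, or perturb one agent while its peers stay fixed. Distributed Model-Based Diffusion (DMBD) does the latter. In simulation it beats its centralized counterpart at an equal number of rollouts, even with delayed messages. We prove that this advantage can be exponential, however the centralized method is tuned. On weakly coupled objectives with $M$ agents, DMBD locates the global optimum with $O(M\log M)$ rollouts at any fixed latency. On the same class, every algorithm that perturbs all agents with a fixed minimum noise level needs $e^{\Omega(M)}$ rollouts. The gap opens when the coupling exceeds a constant times the inverse square root of the condition number, and this threshold is sharp up to the constant. For condition numbers of order $M$, the exponential bound also holds for every rotation-invariant algorithm, with no restriction on its noise.*

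## 1 Introduction

DMBD [1,2] splits Model-Based Diffusion (MBD) [3] across a team. Each agent samples its own plan and evaluates it against the latest plans received from its peers. Golembeski et al. [1] give a contraction analysis under weak coupling and bounded delay. Their experiments show more than their analysis does: with the same total number of rollouts, delayed DMBD generally outperforms centralized MBD without delay.

Lee et al. [2] attribute this gain to the curse of dimensionality. It is true that a joint sample is exponentially unlikely to be good for all agents at once. This does not give a lower bound, because an optimizer can average many poor samples, fit a model to them, and adapt its proposal. Indeed, we show that joint sampling has polynomial complexity when the agents are uncoupled. The question is whether freezing peers achieves something that better use of joint samples cannot.

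We show that it does. Let $\rho<1$ be the coupling strength, $\kappa$ a condition number, and $d$ the joint dimension. The results, collected in Theorem 3.8, are as follows.

- If $\rho^2\kappa$ exceeds an absolute constant, every algorithm that adds a fixed amount of noise to $k$ coordinates per rollout needs $e^{\Omega(k)}$ rollouts. Centralized samplers have $k=d$. DMBD needs only $O(M\log M)$ rollouts.
- If $\rho^2\kappa$ is below another absolute constant, joint sampling succeeds with $O(M^2\log M)$ rollouts. Joint sampling therefore tolerates coupling of order $\kappa^{-1/2}$, whereas DMBD tolerates every $\rho<1$.
- Every rotation-invariant algorithm needs $e^{\Omega(\min\{d,\rho^2\kappa\})}$ rollouts. This covers centralized MBD under all schedules, including those whose noise vanishes.

## 2 Background and Related Work

There are $M\ge2$ agents, each controlling a block $x_m\in\mathbb R^{d_0}$ of a joint plan $x\in\mathbb R^d$, where $d=Md_0$. We write $x_{-m}$ for the other blocks and $x[\ell]$ for a scalar coordinate. The agents share a cost $J$. As in the budget comparison of [1], one *rollout* is one evaluation of $J$, and rollouts are summed over the team.

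**2.1 Centralized Model-Based Diffusion.** With its original step size, one step of MBD draws $y^1,\dots,y^{n_s}\sim\mathcal N(x,\sigma^2I)$ and moves to

$$x^+=\sum_i w_iy^i,\qquad w_i=\frac{e^{-J(y^i)/\lambda}}{\sum_l e^{-J(y^l)/\lambda}}.\tag{1}$$

The noise level $\sigma$ decreases along a schedule, which ends at $10^{-2}$ in the experiments of [1]. Model Predictive Path Integral control (MPPI) uses the same weights.

**2.2 Related Results.** Convergence guarantees for the centralized update appear in [4,5]. The lower bounds we know of concern a particular estimator or proposal. Importance weights collapse in high dimension [6]. Isotropic open-loop MPPI needs exponentially many samples in the horizon on unstable linear systems [7]. A fixed product proposal needs exponentially many draws to land near the optimum [8]. These results do not rule out other adaptive uses of the samples. Per-agent sampling is supported experimentally in [1,2,9], and blocking has a related history in particle filtering [10].

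Our proofs use several established ideas. The hard objective is built from de Haan's representation of max-stable fields [11], which is closely related to the Poisson functional representation of information theory [12]. Hidden wells and rotations are standard in oracle lower bounds [13], and rotation invariance is a known obstacle in learning [14]. The delay argument is the classical one for asynchronous contractions [15]. The new ingredient is an objective in which every best response points toward the optimum while joint samples reveal almost nothing about it.

**2.3 Distributed Model-Based Diffusion.** We count steps forward and set $x(t)=0$ for $t\le0$. At step $t$, agent $m$ holds a possibly outdated copy $v_{-m}$ of its peers' plans. It draws $n_s$ samples from $\mathcal N(x_m(t),\sigma_t^2I)$, applies (1) with the cost $J(\cdot,v_{-m})$, and transmits the result $x_m(t+1)$. This is Algorithm 1 of [1] with the original MBD step size and a zero initial plan.

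## 3 Complexity Analysis

We first define the objectives and algorithms (Sec. 3.1) and prove two upper bounds (Sec. 3.2). We then construct a hard objective (Sec. 3.3) and derive the two lower bounds (Secs. 3.4 and 3.5). Section 3.6 combines them. The letters $K$ and $c$ denote positive absolute constants, which may differ between statements.

**3.1 Assumptions and Definitions.** Define the regret of agent $m$ by

$$g_m(x):=J(x)-\inf_zJ(z,x_{-m}).$$

**Assumption 1** (Bounded upward curvature)**.** *$J$ has a minimizer $x^\star\in[-1,1]^d$, and $J(x)-\frac\kappa2\|x\|^2$ is concave, where $\kappa\ge1$.*

**Assumption 2** (Weak coupling with a margin)**.** *There is a nonnegative matrix $C$ with row sums at most $\rho<1$ such that, for all $x$ and $m$,*

$$\|x_m-x_m^\star\|\le\sum_{j\ne m}C_{mj}\|x_j-x_j^\star\|+\sqrt{2g_m(x)}.\tag{2}$$

When $g_m(x)=0$, this is the weak coupling condition of [1]. The last term extends it to the approximate best responses that sampling produces. Its coefficient fixes the units of $J$, so $\kappa$ acts as a condition number.

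Let $\mathcal W(\rho,\kappa)$ be the class of objectives satisfying both assumptions. Its members can be nonsmooth and have many local minima. Best responses exist because $J$ is continuous and (2) makes it coercive in each block. At a minimizer, the quadratic upper bound supplied by Assumption 1 has no linear term. Thus, for any best response $B$ to $x_{-m}$,

$$g_m(x)\le\tfrac\kappa2\|x_m-B\|^2,\qquad J(x)-J(x^\star)\le\tfrac\kappa2\|x-x^\star\|^2.\tag{3}$$

We measure accuracy by

$$\operatorname{err}(x):=\max_m\frac{\|x_m-x^\star_m\|}{\sqrt{d_0}}\ \ge\ \frac{\|x-x^\star\|_1}{d}.$$

**Assumption 3** (Latency)**.** *Each copy used by DMBD at step $t$ equals $x_j(s)$ for some $s\in[t-\tau,t]$. An adversary may choose the delays before the samples of step $t$ are drawn.*

The algorithms in our lower bounds have no latency and unlimited computation and memory. They make $Q\ge1$ adaptive queries $y_1,\dots,y_Q$ and output any point $\hat x$.

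**Definition 1** (Samplers)**.** *A $k$-sampler with floor $\sigma_{\min}$ forms each query as follows. It chooses a point and at least $k$ coordinates, using its history and its own randomness. Fresh independent $\mathcal N(0,\sigma_{\min}^2)$ noise is added to those coordinates. It then observes the resulting point and its exact cost. A joint sampler is a $d$-sampler.*

Any method with Gaussian proposals of covariance at least $\sigma_{\min}^2I_d$ is a joint sampler. It may know the partition into agents and exploit it. DMBD is a $d_0$-sampler.

**Definition 2** (Rotation invariance)**.** *An algorithm is rotation-invariant if, for every $J$ and orthogonal matrix $O$, the point $O\hat x(J\circ O)$ has the same law as $\hat x(J)$.*

Centralized MBD with an isotropic start is rotation-invariant, even when its noise levels, temperatures, step sizes and batch sizes adapt to the observed costs. So are the full-covariance cross-entropy method and CMA-ES with isotropic starts.

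**3.2 Bounding the Rollouts from Above.** The first lemma gives an explicit rollout count for DMBD on this class.

**Lemma 3.1** (DMBD)**.** *Let $J\in\mathcal W(\rho,\kappa)$, let $\varepsilon,\alpha\in(0,1)$, and put $q=(1+\rho)/2$. Run DMBD for $N$ steps with*

$$\sigma_t=q^{\frac{t-\tau}{\tau+1}},\qquad N=\Big\lceil\frac{(\tau+1)\log(1/\varepsilon)}{\log(1/q)}\Big\rceil,$$

$$n_s=\Big\lceil\Big(\frac{64\sqrt\kappa}{1-\rho}\Big)^{d_0}\log\frac{MN}\alpha\Big\rceil,\qquad 0<\lambda\le\frac{(1-\rho)^2\varepsilon^2}{16\log n_s}.$$

*Then every noise level used exceeds $\varepsilon$, and $\operatorname{err}(x(N))\le\varepsilon$ with probability at least $1-\alpha$.*

*Proof.* The choice of $N$ gives $\sigma_t>\varepsilon$ for $t<N$. We show by induction that $\operatorname{err}(x(t))\le q^{t/(\tau+1)}$. This holds for $t\le0$.

Suppose it holds up to step $t$. Put $r=\sigma_t\sqrt{d_0}$. The plan of agent $m$ and all its copies are within $r$ of their optimal blocks. By (2), a best response $B$ to these copies is within $2r$ of $x_m(t)$.

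Let $s=(1-\rho)/(4\sqrt\kappa)$. The cube with center $B$ and half-side $s\sigma_t$ lies within $9r/4$ of $x_m(t)$. Each sample hits it with probability at least

$$\big(2s\,e^{-81/32}/\sqrt{2\pi}\big)^{d_0}\ge(s/16)^{d_0}.$$

Hence some sample hits it, except with probability $\alpha/(MN)$. By (3), that sample has regret at most $(1-\rho)^2r^2/32$.

Let $g^i$ be the regrets of the samples. The weights in (1) minimize $\sum_iw_ig^i+\lambda\sum_iw_i\log w_i$ over probability vectors, so

$$\sum_iw_ig^i\le\min_ig^i+\lambda\log n_s\le(1-\rho)^2r^2/8.$$

Average (2) with these weights and apply Jensen's inequality. This gives

$$\|x_m(t+1)-x_m^\star\|\le\rho r+(1-\rho)r/2=qr,$$

which is the claim at step $t+1$. A union bound over agents and steps finishes the proof. □

When the coupling is very small, an agent can average over its peers' noise.

**Lemma 3.2** (Joint sampling below the threshold)**.** *Suppose $\rho\sqrt\kappa\le1/32$. Let $\varepsilon,\alpha\in(0,1)$ and $L=\lceil\log_2(1/\varepsilon)\rceil$. There is a joint sampler with floor $\varepsilon$ that attains $\operatorname{err}\le\varepsilon$ on every $J\in\mathcal W(\rho,\kappa)$ with probability at least $1-\alpha$, using at most*

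$$(K\kappa)^{d_0/2+2}M^2L\log(2\kappa ML/\alpha)$$

*rollouts.*

*Proof.* Given $a$ with $\operatorname{err}(a)\le R$, we find a point with error at most $R/2$. We apply this $L$ times, starting from $a=0$ and $R=1$.

Draw samples $y\sim\mathcal N(a,R^2I)$. Put $r=R\sqrt{d_0}$ and $\theta=1/(16\sqrt\kappa)$. The variable $\sum_{j\ne m}C_{mj}\|y_j-x_j^\star\|$ has $L^2$ norm at most $\sqrt2\rho r\le\theta r$. For $\bar g(z):=\mathbb E\,g_m(z,y_{-m})$, inequalities (2) and (3) therefore give

$$\|z-x_m^\star\|-\theta r\le\sqrt{2\bar g(z)}\le\sqrt\kappa\,(\|z-x_m^\star\|+\theta r).\tag{4}$$

Tile $\mathbb R^{d_0}$ by cubes of side $\theta R$, and keep those meeting the ball of radius $r$ about $a_m$. For each cube, estimate $\mathbb E[J(y)\mid y_m\in\text{cube}]$ to within $r^2/128$. Up to a constant common to all cubes, this is the conditional mean of $\bar g(y_m)$. Select the cube with the lowest estimate.

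By (4), $\bar g\le r^2/128$ on the cube containing $x_m^\star$. The selected cube thus contains a point with $\bar g\le r^2/32$. By (4) again, its center is within $r/4+2\theta r\le r/2$ of $x_m^\star$. These centers form the new plan.

Each kept cube has probability at least $(K\kappa)^{-d_0/2}$, which also bounds their number. By (3), the conditional variance of $J(y)$ is at most $K\kappa^2M^2r^4$. The median-of-means estimator therefore needs $K\kappa^2M^2\log(1/\alpha')$ samples in a cube for failure probability $\alpha'$. The same samples serve all agents. A Chernoff bound on the cube counts and a union bound give the stated total. □

**3.3 Building a Hard Objective.** The hard cost is a minimum over many separable functions, which we call tactics. Each tactic has its lowest point close to $x^\star$ in every coordinate, so best responses are informative. The tactics receive random offsets, arranged so that two rollouts can be usefully compared only if they involve the same tactic.

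**Definition 3** (Profiles)**.** *A jointly measurable family $f_u:\mathbb R\to(0,\infty)$, $u\in[0,1)$, is a profile with parameters $h,b>0$ and $H\ge1$ if:*

1. *each function $-\log f_u(t)-bt^2/2$ is concave;*
2. *$\inf_{u,t}f_u(t)>0$ and $f_u\le e^H$;*
3. *for each $u$ there is $t_u\in[-h,h]$ with $f_u(t)\le e^{-1/8}f_u(t_u)$ whenever $|t|\ge2h$.*

Draw $x^\star$ uniformly from $[-1,1]^d$ and write $\Delta=x-x^\star$. Independently, let $\Pi$ be a Poisson process with Lebesgue intensity on $\Omega=[0,1)^d\times(0,\infty)$. Its points $(u,\gamma)$ index the tactics. Define

$$\Phi_u(x)=\prod_{\ell=1}^df_{u[\ell]}(\Delta[\ell]),\qquad F(x)=\min_{(u,\gamma)\in\Pi}\log\frac{\gamma}{\Phi_u(x)},$$

$$G(x)=-5Hd+H\sum_{\ell=1}^d\Big(\sqrt{1+10^4\Delta[\ell]^2}-1\Big)-\frac{\langle x^\star,\Delta\rangle}{20},$$

$$J(x)=\|x\|^2+40\min\{F(x),G(x)\}.\tag{5}$$

By property 2, almost surely only finitely many tactics ever attain the minimum. The function $G$ supplies a convex core around $x^\star$. It satisfies

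$$-6Hd+99H\|\Delta\|_1\le G(x)\le-5Hd+101H\|\Delta\|_1.\tag{6}$$

Call $x$ *far* if $\|\Delta\|_1\ge d/10$. A far point has $\operatorname{err}(x)\ge1/10$ and $G(x)\ge3Hd$. For any fixed $x$, the volume of the $\ell_1$ ball gives

$$\mathbb P(x\text{ is not far})\le(d/10)^d/d!\le e^{-d}.\tag{7}$$

Let $\mathcal E$ be the event that every point of $\Pi$ has $\gamma\ge e^{-d}$. Then $\mathbb P(\mathcal E^c)\le e^{-d}$, and $F\ge-2Hd$ on $\mathcal E$.

**Lemma 3.3** (The hard objective is weakly coupled)**.** *Suppose $h\le\rho/200$ and $\kappa\ge2+40\max\{b,10^4H\}$. On $\mathcal E$, the objective (5) belongs to $\mathcal W(\rho,\kappa)$, with $C_{mj}=\rho/(M-1)$ for $j\ne m$.*

*Proof.* $J$ is the minimum of one separable branch per tactic and the core branch

$$\|x^\star\|^2-200Hd+\|\Delta\|^2+40H\sum_\ell\Big(\sqrt{1+10^4\Delta[\ell]^2}-1\Big).\tag{8}$$

Every branch becomes concave after subtracting $\kappa\|x\|^2/2$, and so does their minimum. The core branch is minimized at $x^\star$, with value at most $-199Hd$. All other branches are at least $-80Hd$. This proves Assumption 1.

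For (2), fix $x$ and $m$, and choose a branch attaining $J(x)$. Since $J$ lies below this branch everywhere, $g_m(x)$ is at least the regret computed within the branch. Put $e_m=\sum_{j\ne m}C_{mj}\|\Delta_j\|$.

*Case 1: the core is active.* Then (8) gives $g_m(x)\ge\|\Delta_m\|^2$.

*Case 2: a tactic is active and $e_m\ge2h\sqrt{d_0}$.* Consider a coordinate of agent $m$ with $|\Delta[\ell]|\ge2h$. Moving it to $x^\star[\ell]+t_{u[\ell]}$ lowers the branch by at least

$$x[\ell]^2-(1+h)^2+5\ge x[\ell]^2+1\ge\Delta[\ell]^2/2.$$

Summing over these coordinates gives $\|\Delta_m\|^2\le4h^2d_0+2g_m(x)$, which implies (2).

*Case 3: a tactic is active and $e_m<2h\sqrt{d_0}$.* The point $x^\circ=(x_m^\star,x_{-m})$ satisfies $\|x^\circ-x^\star\|_1\le2hd/\rho\le d/100$. By (6), $G(x^\circ)\le-3Hd$. Hence

$$g_m(x)\ge J(x)-J(x^\circ)\ge\|x_m\|^2-d_0+40Hd\ge\|x_m\|^2+d_0\ge\|\Delta_m\|^2/2.\qquad\square$$

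These objectives also have the structure assumed in [1]. Near $x^\star$ they equal the smooth, strongly convex function (8), and $e^{-J/\lambda}$ has subgaussian tails. Every far point costs at least $100d$ more than the optimum.

For each lower bound, we run the algorithm on simulated answers that are independent of $x^\star$. We then construct an objective that agrees with those answers. The next lemma ensures that this objective has the correct law.

**Lemma 3.4** (Adaptive construction of a Poisson process)**.** *Let $(\mathcal F_j)$ be a filtration and $D_1,\dots,D_n$ a random partition of $\Omega$, with $D_j$ determined by $\mathcal F_{j-1}$. Suppose $P_j$ is $\mathcal F_j$-measurable and, given $\mathcal F_{j-1}$, is Poisson on $D_j$ with Lebesgue intensity. Then $\bigcup_jP_j$ is Poisson on $\Omega$ with Lebesgue intensity and is independent of $\mathcal F_0$.*

*Proof.* For an integrable function $\psi\ge0$, each variable

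$$\exp\Big(-\sum_{z\in P_j}\psi(z)+\int_{D_j}(1-e^{-\psi})\Big)$$

has mean one given $\mathcal F_{j-1}$. Their product has mean one given $\mathcal F_0$. So the conditional Laplace functional of the union is the Poisson Laplace functional. □

In both applications we will find an objective of law (5), independent of the algorithm's randomness, such that

$$\mathbb P(\hat x\text{ is not far, or }\mathcal E\text{ fails})\le p.\tag{9}$$

This implies $\mathbb P(\hat x\text{ is not far}\mid\mathcal E)\le p$. By Lemma 3.3, some fixed $J\in\mathcal W(\rho,\kappa)$ then has $\mathbb P(\operatorname{err}(\hat x)<1/10)\le p$.

**3.4 Proving the Lower Bound for Samplers.** We choose a profile for which $F(x)$ has the same law at every $x$. Noise in $k$ coordinates then makes the answers nearly independent.

**Theorem 3.5** (Cost of perturbing $k$ coordinates)**.** *Suppose $\rho^2\kappa\ge K$. For every $k$-sampler with floor $\sigma_{\min}>0$ and $Q$ rollouts, some $J\in\mathcal W(\rho,\kappa)$ satisfies*

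$$\mathbb P\big(\operatorname{err}(\hat x)<\tfrac1{10}\big)\le4Q^2\exp\big(-ck\min\{1,\kappa\sigma_{\min}^2\}\big).$$

*Proof. Step 1: the profile.* Fix a smooth function $a:\mathbb R\to[\frac12,\frac34]$ equal to $\frac34$ on $[-1,1]$ and to $\frac12$ outside $(-2,2)$. Let

$$f_u(t)=1+a(t/h)\cos(\pi t/h+2\pi u).$$

This function attains $7/4$ on $[-h,h]$ and is at most $3/2$ for $|t|\ge2h$. It is a profile with $H=1$ and $b=b_0/h^2$, for an absolute constant $b_0$.

Put $K_1=2+40\max\{b_0,10^4\}$ and $h=\sqrt{K_1/\kappa}$. Lemma 3.3 applies once $\rho^2\kappa\ge200^2K_1$. Since $\int_0^1f_u(t)\,du=1$ for every $t$, the function $u\mapsto\Phi_u(y)$ is a probability density for every $y$.

*Step 2: overlap.* Define

$$\beta(y,y')=\int\sqrt{\Phi_u(y)\Phi_u(y')}\,du.$$

This is a product of one-dimensional overlaps, each at most one. Let $\vartheta=\pi(t-t')/h$. Since $f_u\le7/4$ and $a\ge1/2$,

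$$1-\int\sqrt{f_u(t)f_u(t')}\,du=\frac12\int\Big(\sqrt{f_u(t)}-\sqrt{f_u(t')}\Big)^2du\ge\frac1{14}\int\big(f_u(t)-f_u(t')\big)^2du\ge\frac{1-\cos\vartheta}{56}.$$

If $t$ is Gaussian with variance $\sigma_{\min}^2$ and any mean, then

$$\mathbb E\cos\vartheta\le e^{-\pi^2\sigma_{\min}^2/(2h^2)}\le1-\tfrac12\min\{1,\sigma_{\min}^2/h^2\}.$$

Averaging over the fresh noise of a query $y$ therefore gives, for all fixed $y'$ and $x^\star$,

$$\mathbb E\,\beta(y,y')\le e^{-\Lambda},\qquad\Lambda:=\frac k{112}\min\{1,\sigma_{\min}^2/h^2\}\le d.\tag{10}$$

*Step 3: the simulated run.* Let $\mathcal T_1,\dots,\mathcal T_Q$ be independent unit-rate Poisson processes on $(0,\infty)$. Answer query $y_j$ with $\|y_j\|^2+40\log\min\mathcal T_j$. This run is independent of $x^\star$.

Give each $T\in\mathcal T_j$ a conditionally independent label $u$ with density $\Phi_u(y_j)$. Let $\Pi_j$ consist of the points $(u,T\Phi_u(y_j))$. By a change of variables, $\Pi_j$ is Poisson on $\Omega$ with Lebesgue intensity, given $x^\star$, $y_j$ and the past. Define

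$$A_j=\{(u,\gamma):\gamma\le\Lambda\Phi_u(y_j)\},\qquad D_j=A_j\setminus\bigcup_{l<j}A_l.$$

Let $\Pi$ equal $\Pi_j$ on each $D_j$, and complete it with a fresh Poisson process on the rest of $\Omega$. Apply Lemma 3.4 with $x^\star$ and all the algorithm's randomness, including its noise, in $\mathcal F_0$. The resulting objective has the law (5) and is independent of that randomness.

*Step 4: agreement.* Consider three events:

- (a) For all $j\ne l$, no point of $\Pi_j\cap A_j$ lies in $A_l$.
- (b) For all $j$, $\min\mathcal T_j\le\Lambda$.
- (c) All queries and the output of the simulated run are far.

On (a), $\Pi\cap A_j=\Pi_j\cap A_j$ for every $j$. With (b), this gives $F(y_j)=\log\min\mathcal T_j\le\log\Lambda$. With (c), it gives $F(y_j)<G(y_j)$. All simulated answers are then true values of $J$, so the true run has the same far output.

Event (b) fails with probability at most $Qe^{-\Lambda}$. By (7), event (c) fails with probability at most $(Q+1)e^{-d}$.

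To bound (a), condition on $x^\star$, the simulated run and all the $\mathcal T_j$. The run does not depend on the labels. The point attached to $T\in\mathcal T_j$ lies in $A_l$ exactly when $T\Phi_u(y_j)\le\Lambda\Phi_u(y_l)$. By Markov's inequality, this has probability at most

$$\int\sqrt{\frac{\Lambda\Phi_u(y_l)}{T\Phi_u(y_j)}}\;\Phi_u(y_j)\,du=\sqrt{\Lambda/T}\;\beta(y_j,y_l).$$

Let $Z_j=\sum_{T\in\mathcal T_j,\,T\le\Lambda}\sqrt{\Lambda/T}$, so that $\mathbb EZ_j=2\Lambda$. The fresh noise of the later of the two queries is independent of $Z_j$, of $x^\star$ and of all earlier choices. By (10),

$$\mathbb E[Z_j\,\beta(y_j,y_l)]\le2\Lambda e^{-\Lambda}.$$

Sum over pairs and add the other failure probabilities, including $\mathbb P(\mathcal E^c)$. This proves (9) with

$$p=(2\Lambda+4)Q^2e^{-\Lambda}\le4Q^2e^{-\Lambda/2}.\qquad\square$$

**3.5 Removing the Noise Floor.** With noiseless queries, an algorithm could inspect one tactic of the preceding objective and read the coordinate axes from its Hessian. We now use tactics made of perfectly round wells. The axes then appear only in the displacements between wells of the same tactic. A geometric lemma shows that these displacements are hard to guess.

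**Lemma 3.6** (Spheres avoid lattices)**.** *Let $v$ be uniform on a sphere of radius at least $h/2$ in $\mathbb R^d$. Let $\mathcal L$ be a translate of $h\mathbb Z^d$, and let $r\le h/20$. Then*

$$\mathbb P(\operatorname{dist}(v,\mathcal L)\le r)\le(20r/h)^{d-1}.$$

*Proof.* For each lattice point within $r$ of the sphere, choose a nearest point on the sphere. The event is covered by caps of geodesic radius $\pi r$ about the chosen points. These points are at least $h-2r\ge h/2$ apart, so the open caps of radius $h/4$ about them are disjoint. The probability is therefore at most the ratio of the two cap areas.

A cap of angle $\theta$ has area proportional to $\int_0^\theta\sin^{d-2}s\,ds$. Both angles are at most $1/2$. Using $2s/\pi\le\sin s\le s$ bounds the ratio by $(2\pi^2r/h)^{d-1}$. □

**Theorem 3.7** (Cost of rotation invariance)**.** *For every rotation-invariant algorithm with $Q$ rollouts, some $J\in\mathcal W(\rho,\kappa)$ satisfies*

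$$\mathbb P\big(\operatorname{err}(\hat x)<\tfrac1{10}\big)\le KQ^2\exp\big(-c\min\{d,\rho^2\kappa\}\big).$$

*Proof.* Steps 1–5 prove the bound $KQ^2e^{-d}$ when $\rho^2\kappa\ge K_2d$, for an absolute constant $K_2$. Step 6 treats the remaining cases.

*Step 1: the profile.* Set

$$h=1/\lceil200/\rho\rceil,\qquad n=\lceil5\cdot10^4\sqrt d\,\rceil,\qquad\delta=h/n.$$

Partition $\mathbb R$ into a central cell $[-h,h)$ and ordinary cells $[jh,(j+1)h)$, where $j\in\mathbb Z\setminus\{-1,0\}$. Let $S_u$ contain the point at fraction $u$ of each cell:

$$S_u=\{h(2u-1)\}\cup\{h(j+u):j\in\mathbb Z\setminus\{-1,0\}\}.$$

Distinct points of $S_u$ are at least $h$ apart. Let $\omega(a)\in\{h,2h\}$ be the length of the cell containing $a$. With $\varphi_1$ the $\mathcal N(0,\delta^2)$ density, define

$$f_u(t)=\max_{a\in S_u}\omega(a)\,\varphi_1(t-a).$$

Its central peak has height $2h\varphi_1(0)$, and $f_u(t)\le h\varphi_1(0)$ for $|t|\ge2h$. It is a profile with $b=\delta^{-2}$ and $H=\log n>2$. Lemma 3.3 applies when $\rho^2\kappa\ge K_2d$.

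*Step 2: a uniform bound on $F$.* Divide $[0,1)^d$ into $n^d$ equal cubes. Except with probability $n^d\exp(-e^d)\le Ke^{-d}$, each cube contains the label $u$ of a tactic with $\gamma<n^de^d$.

For any $x$, choose $u'$ with $\Delta[\ell]\in S_{u'[\ell]}$ for all $\ell$. If $u$ lies in the same cube as $u'$, each $S_{u[\ell]}$ has a point within $2\delta$ of $\Delta[\ell]$. Then $\Phi_u(x)\ge(h\varphi_1(2\delta))^d\ge n^de^{-3d}$. Thus

$$F(x)<4d\quad\text{for all }x,\tag{11}$$

except with probability $Ke^{-d}$.

*Step 3: wells.* Let $O$ be an independent uniformly random orthogonal matrix. By Definition 2, we may run the algorithm on $J\circ O$ and take $O\hat x$ as its output.

For $a\in\mathbb R^d$, put $\omega(a)=\prod_\ell\omega(a[\ell])$. Associate with each $(u,\gamma)\in\Omega$ the *wells*

$$(p,t)=\big(O^\top(x^\star+a),\ \gamma/\omega(a)\big),\qquad a\in\prod_\ell S_{u[\ell]}.$$

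Let $\varphi$ be the $\mathcal N(0,\delta^2I_d)$ density. Because $\varphi$ is rotation-invariant,

$$F(Oy)=\min_{\text{wells }(p,t)\text{ of }\Pi}\ \log\frac{t}{\varphi(y-p)}.\tag{12}$$

Fix a product $I$ of cells. Mapping $(u,\gamma)$ to its well with $a\in I$ is a bijection from $\Omega$ onto $O^\top(x^\star+I)\times(0,\infty)$. It preserves Lebesgue measure, since the factors $\omega(a)$ and $1/\omega(a)$ cancel. Hence each point of $\mathbb R^d\times(0,\infty)$ is a well of exactly one element of $\Omega$, which we call its *parent*. Distinct wells with the same parent are *siblings*.

*Step 4: the simulated run.* For query $y_j$, define

$$V_j=\{(p,t):t\le e^{4d}\varphi(y_j-p)\},$$

a set of measure $e^{4d}$. Draw a fresh Poisson process with Lebesgue intensity on $V_j\setminus\bigcup_{l<j}V_l$. Answer with

$$\|y_j\|^2+40\min\Big\{4d,\ \min_{\text{drawn }(p,t)\in V_j}\log\frac t{\varphi(y_j-p)}\Big\}.$$

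This run, including all drawn wells, is independent of $(O,x^\star)$.

Let $D_j\subset\Omega$ consist of the parents that have a well in $V_j$ but none in an earlier $V_l$. Represent each such parent by its first well in $V_j$, under a fixed ordering of the products of cells. The representatives lie in the newly explored region. By Step 3, the parent map takes them bijectively onto $D_j$ and preserves measure.

Let $P_j$ be the parents of those representatives that were drawn, and complete $\bigcup_jP_j$ with a fresh Poisson process outside $\bigcup_jD_j$. By Lemma 3.4, the result $\Pi$ is Poisson and independent of $O$, $x^\star$ and the algorithm's randomness.

Consider the event

$$\text{no drawn well has a sibling in }\textstyle\bigcup_lV_l.\tag{13}$$

On this event, each drawn well is the only well of its parent in $\bigcup_lV_l$. It is therefore the representative, and its parent belongs to $\Pi$. Conversely, any well of $\Pi$ in $\bigcup_lV_l$ has a parent whose representative was drawn. By (13), it equals that representative. So the wells of $\Pi$ in $\bigcup_lV_l$ are exactly the drawn wells.

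Suppose also that (11) holds and that all $Oy_j$ and $O\hat x$ are far. Then $F(Oy_j)<4d<G(Oy_j)$, and (12) shows that every simulated answer is correct. By (7), farness fails with probability at most $(Q+1)e^{-d}$. It remains to bound the failure probability of (13).

*Step 5: siblings are not found.* Put $t_0=e^{-7d}\varphi(0)$. The expected number of drawn wells with $t<t_0$ is at most

$$Q\int\min\{t_0,e^{4d}\varphi\}\le Q\int\sqrt{t_0e^{4d}\varphi}=Qe^{-3d/2}2^{d/2}\le Qe^{-d}.$$

Now condition on the simulated run. Fix a drawn well $(p,t)$ with $t\ge t_0$ and a query $y_l$. Any sibling $(p',t')$ has $t'\ge2^{-d}t_0$. If it lies in $V_l$, then

$$\|y_l-p'\|\le r:=5\delta\sqrt d\le10^{-4}h.$$

Since $\|p'-p\|\ge h$, this requires $\|y_l-p\|\ge h/2$.

Let $s=(Op-x^\star)/h$. If $hs[\ell]$ lies in an ordinary cell, the $\ell$-th coordinate of $O(p'-p)/h$ is congruent modulo 1 to $0$ or $s[\ell]$. If it lies in the central cell, that coordinate is congruent to $0$ or $(1-s[\ell])/2$. Thus $O(p'-p)$ belongs to a union of $3^d$ translates of $h\mathbb Z^d$, determined by $s$ modulo 2.

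Because $1/h$ is an integer and $x^\star$ is uniform, $s$ modulo 2 is uniform given $O$. These translates are therefore independent of $O$. The vector $O(y_l-p)$ is uniform on its sphere. By Lemma 3.6, a sibling lies in $V_l$ with probability at most $3^d500^{-(d-1)}$.

The expected number of drawn wells is at most $Qe^{4d}$. So (13) fails with probability at most

$$Qe^{-d}+500\,Q^2(3e^4/500)^d\le501\,Q^2e^{-d}.$$

Adding the failure probabilities proves (9) with $p=KQ^2e^{-d}$.

*Step 6: smaller $\rho^2\kappa$.* Let $D=\min\{d,\rho^2\kappa/K_2\}$. If $D<2$, the theorem is trivial for large enough $K$. Otherwise choose $2\le M'\le M$ and $1\le d_0'\le d_0$ with $D/2\le M'd_0'\le D$.

Place the hard objective on $d_0'$ coordinates of each of $M'$ agents, and add half the squared norm of the remaining coordinates. This preserves Assumption 1. It preserves (2) by the triangle inequality, since regrets add over the two groups of coordinates. A rotation-invariant algorithm for the full problem induces one for the smaller problem, to which Steps 1–5 apply. □

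On the event used in Step 4, the drawn wells determine $J\circ O$ in a neighborhood of each query. Theorem 3.7 therefore also holds when queries return derivatives of any order, wherever they exist.

**3.6 Separating Distributed from Joint Sampling.** Say that an algorithm *solves* $\mathcal W(\rho,\kappa)$ if it attains $\operatorname{err}<1/10$ with probability at least $2/3$ on every member.

**Theorem 3.8** (Exponential advantage of DMBD)**.** *Fix $d_0$, $\kappa\ge1$, $\rho\in(0,1)$ and $\sigma_{\min}\in(0,1/20]$, and let $M$ grow.*

1. *For every latency $\tau$, DMBD solves $\mathcal W(\rho,\kappa)$ with $O\big((\tau+1)M\log(M(\tau+1))\big)$ rollouts, using only noise levels above $\sigma_{\min}$.*
2. *If $\rho^2\kappa\ge K$, every joint sampler with floor $\sigma_{\min}$ that solves the class needs $e^{\Omega(M)}$ rollouts.*
3. *If $\rho^2\kappa\le2^{-10}$, some joint sampler with floor $\sigma_{\min}$ solves it with $O(M^2\log M)$ rollouts.*

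*If instead $\kappa=M$, then DMBD solves the class with $O\big((\tau+1)M^{1+d_0/2}\log(M(\tau+1))\big)$ rollouts, while every rotation-invariant algorithm needs $e^{\Omega(M)}$.*

*Proof.* The upper bounds are Lemmas 3.1 and 3.2 with $\varepsilon=1/20$ and $\alpha=1/3$, where DMBD uses $MNn_s$ rollouts. The lower bounds are Theorem 3.5 with $k=d$ and Theorem 3.7. □

The separation leaves room for very large delays.

**Corollary 3.8.1** (Equal budgets under latency)**.** *In the setting of part 2, there is $\eta>0$ such that the following holds for all large $M$ and all $\tau\le e^{\eta M}$. DMBD can be tuned to attain $\operatorname{err}<1/10$ on every member of the class with probability at least $1-e^{-M}$. Any joint sampler with floor $\sigma_{\min}$, the same total budget and no latency succeeds with probability at most $e^{-\eta M}$ on some member.*

*Proof.* Choose $\eta$ so that the bound of Theorem 3.5 is $4Q^2e^{-4\eta M}$. Lemma 3.1 with $\varepsilon=1/20$ and $\alpha=e^{-M}$ uses $Q=O(M^2e^{\eta M})$ rollouts. □

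**3.7 Theory limitations.** The lower bounds concern how rollouts are formed. A single computer running the DMBD updates enjoys the same advantage. Methods that satisfy neither Definition 1 nor Definition 2, such as some implementations that clip samples to a box, are not covered.

The results are worst-case statements with large, unoptimized constants. The hard objectives are minima over many tactics, and we do not claim the same separation for sums of pairwise collision costs. The theorems also do not predict the size of the gains reported in [1].

The bound for DMBD is exponential in the per-agent dimension $d_0$. Above the coupling threshold and at a fixed noise floor, Theorem 3.5 with $k=d_0$ shows that this is unavoidable for per-agent sampling. We do not know whether the exponent in Theorem 3.7 is tight.

## 4 Conclusion

Weak coupling makes a nonconvex team problem tractable for DMBD at every coupling strength below one. Joint sampling with a noise floor remains polynomial only up to coupling of order $\kappa^{-1/2}$. Beyond that point, the information about the optimum can lie entirely in comparisons between rollouts that share the same peer plans.

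This also shows how a delayed distributed planner can outperform a centralized one with no delay. Outdated peer plans are still identical across an agent's batch, so they preserve those comparisons, and latency $\tau$ costs only a factor of about $\tau+1$. Resampling the peers in every rollout can cost a factor exponential in the size of the team.

## References

[1] Golembeski, S., Gibson, K. L., Gross, A., Kousik, S., and Mazumdar, A., 2026, "Distributed Model-Based Diffusion: Finite Horizon Contraction under Bounded Delay," arXiv:2608.27685.

[2] Lee, H., Wang, X., Kim, T., and Panagou, D., 2026, "Distributed Model-Based Diffusion for Scalable Multi-Robot Trajectory Optimization," arXiv:2607.20992.

[3] Pan, C., Yi, Z., Shi, G., and Qu, G., 2024, "Model-Based Diffusion for Trajectory Optimization," NeurIPS.

[4] Yi, Z., Pan, C., Shi, G., and Qu, G., 2026, "Global Convergence of Sampling-Based Nonconvex Optimization through Diffusion-Style Smoothing," arXiv:2605.16520.

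[5] Fiedler, C., and Borghi, G., 2026, "Semi-global Convergence and Finite-Sample Error Bounds for Model Predictive Path Integral Control," arXiv:2611.26406.

[6] Bengtsson, T., Bickel, P., and Li, B., 2008, "Curse-of-Dimensionality Revisited: Collapse of the Particle Filter in Very Large Scale Systems," IMS Collections, 2.

[7] Pan, C., Yi, Z., Zhang, J., Manchester, Z., Qu, G., and Shi, G., 2026, "Hybrid Feedback Sampling for Sample-Efficient Model Predictive Control," arXiv:2608.19443.

[8] Beaudin, A., Sonmez, Y., Krasowski, H., and Arcak, M., 2026, "Reducing the Sample Complexity of Sampling-Based Control via Horizon Splitting," arXiv:2612.09522.

[9] Jung, M., Georgiou, D. S., Saravanos, A. D., and Theodorou, E. A., 2026, "Sampling at Scale: Distributed Multi-Agent Trajectory Optimization," arXiv:2611.31561.

[10] Rebeschini, P., and van Handel, R., 2015, "Can Local Particle Filters Beat the Curse of Dimensionality?" Ann. Appl. Probab., 25(5).

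[11] de Haan, L., 1984, "A Spectral Representation for Max-Stable Processes," Ann. Probab., 12(4).

[12] Li, C. T., and El Gamal, A., 2018, "Strong Functional Representation Lemma and Applications to Coding Theorems," IEEE Trans. Inf. Theory, 64(11).

[13] Nemirovsky, A. S., and Yudin, D. B., 1983, *Problem Complexity and Method Efficiency in Optimization*, Wiley.

[14] Ng, A. Y., 2004, "Feature Selection, L1 vs. L2 Regularization, and Rotational Invariance," ICML.

[15] Bertsekas, D. P., and Tsitsiklis, J. N., 1989, *Parallel and Distributed Computation: Numerical Methods*, Prentice Hall.
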